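# The shortest learning interval in hybrid estimation for noisy diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid estimation for a noisily observed ergodic diffusion starts from a Bayes type estimator computed on an initial part of the data, and the existing theory lets the time span of this part diverge. We ask how short the span can be. For the volatility parameter it can tend to zero. The exact threshold is $h^{1/(2\ell+2)}$, where $h$ is the sampling step and $\ell$ is the order to which the diffusion matrix must be expanded at the starting point to identify the parameter. For an identifiable analytic scalar model with $m$ volatility parameters, the threshold is almost everywhere $h^{1/(2m)}$ or $h^{1/(2m+2)}$. Above the threshold we obtain a large deviation inequality, optimal rates, a mixed normal limit, and convergence of moments of the hybrid estimator.

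## 1. Introduction

Let $X$ be the $d$-dimensional solution of
$$dX_s=b(X_s,\beta)\,ds+a(X_s,\alpha)\,dw_s,\qquad X_0=x_0,$$
where $w$ is a multidimensional Wiener process, $\beta$ is unknown, and $\alpha$ belongs to the closure of a bounded open convex set $\Theta\subset\mathbf R^m$. The data are
$$Y_{ih}=X_{ih}+\Lambda^{1/2}\varepsilon_{ih},\qquad i=0,\dots,n,$$
with $h=h_n\to0$, i.i.d. noise and an unknown positive semi-definite matrix $\Lambda$.

For ergodic $X$, Favetto (2014) builds quasi likelihoods from local means of the data; Nakakita and Uchida (2018) prove the polynomial-type large deviation inequality (PLDI) of Yoshida (2011) for adaptive versions of them. Maximising these functions requires a good initial value. Kamatani and Uchida (2015) obtain one, in the absence of noise, by Bayes type estimation; Kutoyants (2017) computes the initial estimator on a short *learning interval*; Kaino, Nakakita and Uchida (2020) combine these ideas for noisy data. With $h=n^{-\gamma}$, the last authors use the first $n^\eta$ observations and impose $\eta>\gamma$, so that the length $t=n^\eta h$ of the learning interval diverges.

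Volatility can also be estimated on a fixed interval. Gloter and Jacod (2001) and Ogihara (2018) treat noisy data; Kamatani, Nogita and Uchida (2016) treat hybrid estimators; Uchida and Yoshida (2013), the work closest to ours, derive non-degeneracy of the quasi likelihood from non-vanishing Taylor coefficients. Shrinking intervals are routine for estimating the spot value of $A=aa^T$, but this value seldom determines $\alpha$. To our knowledge, the shortest interval from which the whole parameter can be learned has not been determined.

During a time $t\to0$ the process explores a ball of radius about $\sqrt t$, and the noise leaves about $th^{-1/2}$ effective observations. A derivative of order $j$ of $A$ at $x_0$ should therefore become visible when $t^{j+1}h^{-1/2}\to\infty$. We prove that this is the exact condition among all estimators, and that in analytic models the order required is almost everywhere at most $m$. The Bayes type estimator of Kaino et al. (2020), suitably tuned, attains the critical exponent: their condition $\eta>\gamma$ can be replaced by
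$$\eta>\gamma\Big(1-\frac1{2(\ell+1)}\Big).$$

Some of our tools have antecedents elsewhere. The lower bound uses a coupling with feedback control, as in Butkovsky, Kulik and Scheutzow (2020); Birrell (2026) uses such a coupling to compare different diffusion coefficients. The rank argument for analytic models follows nonlinear observability theory (Hermann and Krener, 1977). That one further derivative turns local into global identifiability is known for algebraic differential equations (Hong et al., 2020), and Balanov, Bendory and Edidin (2026) distinguish local and global orders for moment maps. Our limit law resembles those for regression on integrated time series (Park and Phillips, 2001).

Section 2 fixes the notation and Section 3 states the results. Examples follow in Section 4, concluding remarks in Section 5, and all proofs in Section 6.

## 2. Notation and assumptions

- For matrices, $S^{\otimes2}=SS^T$, $S[S']=\operatorname{tr}(SS'^T)$ and $\|S\|^2=S[S]$.
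- The true value is $\alpha^\star\in\bar\Theta$, and $\|\cdot\|_M$ is the $L^M$-norm under it. We put $A_0=A(x_0,\alpha^\star)$ and $f_\alpha=A(\cdot,\alpha)-A(\cdot,\alpha^\star)$.
- The *reduced data* are $Y_0,\dots,Y_{\underline nh}$. Their law is $P_\alpha$ and their time span is $t=\underline nh$. Except in Lemma 1, $t\to0$.
- Except in Theorem 2, $x_0$ is deterministic. The estimators below do not use it.
- $\mathrm{KL}$ is the Kullback–Leibler divergence. The constants $c,C,C_M>0$ do not depend on $n$, which is taken large.
- $F_j(x,\alpha)=(\partial_x^{\mathbf i}A(x,\alpha))_{|\mathbf i|\le j}$ collects the derivatives up to order $j$.

The following three conditions are assumed throughout.

**[A1]** $A(x,\alpha)\ge cI_d$ on $\mathbf R^d\times\bar\Theta$, and $a,b$ are Lipschitz in $x$, uniformly in the parameters.

**[A2]** $A$ is smooth on $\mathbf R^d\times O$ for an open convex $O\supset\bar\Theta$. Each of its derivatives has at most polynomial growth in $x$, uniformly on $\bar\Theta$.

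**[A3]** The noise is independent of $(w,x_0)$, centred, with covariance $I_d$ and moments of all orders.

The next condition is used only for lower bounds. Gaussian noise satisfies its second part.

**[A4]** $\Lambda$ is invertible, and $\mathrm{KL}(\mathcal L(\varepsilon_0+u)\,\|\,\mathcal L(\varepsilon_0))\le C|u|^2$ for all $u\in\mathbf R^d$.

We define the *global order* and the *local order* of $(x_0,\alpha^\star)$ by
$$\ell=\min\{j\ge0: F_j(x_0,\alpha)\ne F_j(x_0,\alpha^\star)\text{ for all }\alpha\in\bar\Theta\setminus\{\alpha^\star\}\},$$
$$\ell_0=\min\{j\ge0:\operatorname{rank}\partial_\alpha F_j(x_0,\alpha^\star)=m\},$$
and set $L=\max(\ell,\ell_0)$. The pair $(x_0,\alpha^\star)$ is *regular* if $\alpha^\star\in\Theta$, $L<\infty$, and for each $j\le\ell_0$ the rank of $\partial_\alpha F_j(x_0,\cdot)$ is constant near $\alpha^\star$. At a regular pair the rank theorem gives $\ell\ge\ell_0$.

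**Remark 1.** Suppose that $A$ is analytic in $x$, that $\alpha^\star\in\Theta$, and that the identifiability condition of Kaino et al. (2020) holds: $\int\|f_\alpha\|^2d\nu\ge c|\alpha-\alpha^\star|^2$, where the invariant law $\nu$ has all moments. Then $L<\infty$ for every $x_0$. Indeed, the kernels of $\partial_\alpha F_j(x_0,\alpha^\star)$ decrease to $\{0\}$, so $\ell_0<\infty$ and $F_{\ell_0}$ separates $\alpha^\star$ from nearby points. The remaining compact set is covered by the increasing open sets $\{F_j(x_0,\cdot)\neq F_j(x_0,\alpha^\star)\}$.

Theorem 2 concerns models satisfying the following condition.

**[A5]** $A$ is real analytic on $\mathbf R^d\times O$, and $A(\cdot,\alpha)\ne A(\cdot,\alpha')$ for distinct $\alpha,\alpha'\in O$.

## 3. Threshold, PLDI and multi-step estimator

### 3.1. Setting of the initial estimators

Fix $\tau\in(1,2]$ and $q\in(0,1/2]$. Put $p=\lceil h^{-1/\tau}\rceil$, $\Delta=ph$ and $k=\lfloor\underline n/p\rfloor$, and note that $1/p\le\Delta$. Whenever the estimators below are used, we assume $k\to\infty$ and discard an incomplete block, so that $t=k\Delta$. Define
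$$\bar Y_j=\frac1p\sum_{i=0}^{p-1}Y_{j\Delta+ih},\qquad \hat\Lambda=\frac1{2\underline n}\sum_{i=0}^{\underline n-1}(Y_{(i+1)h}-Y_{ih})^{\otimes2},$$
$$\mathbb W(\alpha)=-\frac12\sum_{j=1}^{k-2}\Big\|\frac{(\bar Y_{j+1}-\bar Y_j)^{\otimes2}}{\Delta}-\frac23A(\bar Y_{j-1},\alpha)-\frac{2\hat\Lambda}{p\Delta}\Big\|^2,\qquad \mathbb H=k^{2q-1}\mathbb W .$$
Let $\check\alpha$ maximise $\mathbb W$ on $\bar\Theta$. For a positive continuous prior $\pi$ on $\bar\Theta$, let
$$\tilde\alpha=\frac{\int_\Theta\alpha\, e^{\mathbb H(\alpha)}\pi(\alpha)\,d\alpha}{\int_\Theta e^{\mathbb H(\alpha)}\pi(\alpha)\,d\alpha}.$$
This is the initial estimator of Kaino et al. (2020), except that $\hat\Lambda$ also uses only the reduced data.

When $L<\infty$, we measure the distance from $\alpha$ to $\alpha^\star$ by the rescaled Taylor polynomial
$$Q_\alpha(z)=\sum_{|\mathbf i|\le L}t^{|\mathbf i|/2}\,\partial_x^{\mathbf i}f_\alpha(x_0)\frac{z^{\mathbf i}}{\mathbf i!},\qquad \rho(\alpha)=|Q_\alpha|,$$
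where $|Q|$ is the Euclidean norm of the coefficients of $Q$.

### 3.2. The threshold

**Lemma 1.** *Assume [A4]. For small $h$, all $\underline n$ and all $\alpha,\alpha'\in\bar\Theta$,*
$$\mathrm{KL}(P_\alpha\|P_{\alpha'})\le C\,t\,h^{-1/2}\sup_{s\le t}\mathbf E_\alpha\|A(X_s,\alpha)-A(X_s,\alpha')\|^2 .$$

**Lemma 2.** *Assume $L<\infty$. There are events $\Omega_n$ and random variables $K=K_n\ge1$ with $P(\Omega_n^c)\le C_M(t+k^{-1})^M$ and $\|K\|_M\le C_M$ for every $M$, such that on $\Omega_n$, for all $\alpha\in\bar\Theta$ and $q\in(0,1/2]$,*
$$-K(u+u^2)\le\mathbb H(\alpha)-\mathbb H(\alpha^\star)\le Ku-u^2/K,\qquad u=k^q\rho(\alpha).\tag{1}$$

These two lemmas identify the shortest learning interval.

**Theorem 1.** *Assume $L<\infty$.*

1. *If $t/h^{1/(2\ell+2)}\to\infty$, then $\check\alpha$ with $\tau=2$ is consistent at $\alpha^\star$. For any $\tau$ and $q$, $\tilde\alpha$ is consistent at $\alpha^\star$ if $k^{2q}t^\ell/\log k\to\infty$.*
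2. *Assume [A4] and $\liminf t/h^{1/(2\ell+2)}<\infty$. There is $\alpha'\in\bar\Theta\setminus\{\alpha^\star\}$ such that no estimator based on the reduced data is consistent at both $\alpha^\star$ and $\alpha'$, even if $x_0,\beta,\Lambda$ are known.*

The order $\ell$ depends on the unknown pair $(x_0,\alpha^\star)$. In an analytic model, however, it essentially takes only two values.

**Theorem 2.** *Assume [A5]. There is an integer $\bar\ell\ge0$, depending only on $A$, such that*
$$\bar\ell\le m-1,\qquad \binom{d+\bar\ell}{d}\frac{d(d+1)}2\ge m,$$
*and the following statements hold. In particular $\bar\ell=m-1$ when $d=1$.*

1. *Lebesgue almost every pair $(x_0,\alpha^\star)$ is regular, with $\ell_0=\bar\ell$ and $\ell\in\{\bar\ell,\bar\ell+1\}$.*
2. *Let $x_0$ be independent of $w$ and have a Lebesgue density. If $t/h^{1/(2\bar\ell+4)}\to\infty$, then $\check\alpha$ with $\tau=2$ is consistent at almost every $\alpha^\star$.*
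3. *Assume [A4]. Let $x_0$ be independent of $w$ with law $g(x,\alpha)\nu_0(dx)$, where $g>0$ is measurable and $\nu_0$ is $\sigma$-finite. If $\liminf t/h^{1/(2\bar\ell+2)}<\infty$, then every estimator based on the reduced data is inconsistent at almost every $\alpha^\star$.*

Part 3 covers both a deterministic start and a stationary start with positive density.

### 3.3. PLDI and asymptotic mixed normality

We now pass to polynomial scales.

**[A6]** $L<\infty$, $h=n^{-\gamma}$ and $\underline n\sim n^\eta$, where $0<\gamma<1$ and
$$\gamma\,\frac{L+2q/\tau}{L+2q}<\eta<\gamma .$$

Equivalently, $t\to0$ and $k^{2q}t^L\to\infty$, both as powers of $n$.

**Theorem 3.** *Assume [A6]. For all $M\ge1$ and $r>0$,*
$$P\Big[\sup_{k^q\rho(\alpha)\ge r}e^{\mathbb H(\alpha)-\mathbb H(\alpha^\star)}\ge e^{-r}\Big]\le \frac{C_M}{r^M},\qquad \|\tilde\alpha-\alpha^\star\|_M\le \frac{C_M\sqrt{\log n}}{k^q\,t^{\ell_0/2}}.$$
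*At a regular pair the factor $\sqrt{\log n}$ can be omitted.*

To describe the limit at a regular pair, let $r_j$ be the rank of $\partial_\alpha F_j(x_0,\alpha^\star)$. Choose scalar entries $y_1(\alpha),\dots,y_m(\alpha)$ of $F_{\ell_0}(x_0,\alpha)-F_{\ell_0}(x_0,\alpha^\star)$ so that, for each $j\le \ell_0$, the first $r_j$ come from $F_j$ and have independent differentials at $\alpha^\star$. They form a local chart, with inverse $\alpha(y)$.

Let $o_i$ be the order of the $x$-derivative defining $y_i$. Let $E_i(z)$ be the homogeneous Taylor term of degree $o_i$ of $z\mapsto\partial_{y_i}A(x_0+z,\alpha(y))|_{y=0}$. For symmetric matrices put
$$\mathcal C(E,E')=\operatorname{tr}\big\{EA_0E'A_0+\mathbf 1_{\{\tau=2\}}(4EA_0E'\Lambda+12E\Lambda E'\Lambda)\big\}.$$
Take a Brownian motion $B$ with covariance $A_0$ and an independent $\zeta\sim N(0,I_m)$, and set
$$\Gamma_{ii'}=\int_0^1E_i(B_s)[E_{i'}(B_s)]\,ds,\qquad \Sigma_{ii'}=\int_0^1\mathcal C(E_i(B_s),E_{i'}(B_s))\,ds,\qquad V=\tfrac32\,\Gamma^{-1}\Sigma^{1/2}\zeta .$$

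**Theorem 4.** *Assume [A6] with $q=1/2$, and let $(x_0,\alpha^\star)$ be regular. Then $\Gamma$ and $\Sigma$ are almost surely positive definite, and*
$$\big(\sqrt{kt^{o_i}}\,y_i(\check\alpha)\big)_{i\le m}\to V,\qquad \sqrt{kt^{\ell_0}}\,(\tilde\alpha-\alpha^\star)\to\sum_{i:\,o_i=\ell_0}V_i\,\partial_{y_i}\alpha(0),$$
*in law and with all moments. The second limit also holds for $\check\alpha$.*

*For $\tau=2$ the rates are $h^{-1/4}t^{(o_i+1)/2}$ and $h^{-1/4}t^{(\ell_0+1)/2}$. Under [A4] each is optimal: there is a sequence $\alpha_n\to\alpha^\star$ such that no estimator has an error of smaller order in probability under both $\alpha^\star$ and $\alpha_n$.*

### 3.4. The multi-step estimator

Form $k_{\rm f}\asymp n^{1-\gamma/\tau_{\rm f}}$ local means from the full sample, with a block exponent $\tau_{\rm f}\in(1,2]$. With all quantities in the next display computed from the full sample, the quasi log likelihood is
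$$\mathbb H_{\rm f}(\alpha)=-\frac12\sum_{j=1}^{k_{\rm f}-2}\Big\{\big(\tfrac23\Delta \tilde A_j\big)^{-1}\big[(\bar Y_{j+1}-\bar Y_j)^{\otimes2}\big]+\log\det \tilde A_j\Big\},\qquad \tilde A_j=A(\bar Y_{j-1},\alpha)+\frac{3\hat\Lambda}{p\Delta}.$$
Let $\hat\alpha_{\rm ML}$ be its maximiser.

**[A7]** $\alpha^\star\in\Theta$, and the full sample satisfies the hypotheses of Theorem 1 of Nakakita and Uchida (2018).

These hypotheses include ergodicity, identifiability, $nh^{2-1/\tau_{\rm f}}\to0$, and $\sup_s\|X_s\|_M<\infty$ for all $M$. We use two conclusions of that theorem. First, for all $M$ and $r>0$,
$$P\Big[\sup_{\sqrt{k_{\rm f}}|\alpha-\alpha^\star|\ge r}\big(\mathbb H_{\rm f}(\alpha)-\mathbb H_{\rm f}(\alpha^\star)\big)\ge-r\Big]\le C_Mr^{-M}.\tag{2}$$
Secondly, $\sqrt{k_{\rm f}}(\hat\alpha_{\rm ML}-\alpha^\star)$ converges to a centred normal vector, in law and with all moments.

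Put $\hat\alpha_0=\tilde\alpha$ and
$$\hat\alpha_{i+1}=\Pi\big(\hat\alpha_i-(\partial_\alpha^2\mathbb H_{\rm f}(\hat\alpha_i))^{-1}\partial_\alpha\mathbb H_{\rm f}(\hat\alpha_i)\big),$$
with no move if the Hessian is singular. Here $\Pi$ is the projection onto $\bar\Theta$, which keeps the iterates bounded when the Hessian is nearly singular.

**Theorem 5.** *Assume [A6] and [A7]. Put*
$$\kappa_0=q(\eta-\gamma/\tau)-\ell_0(\gamma-\eta)/2>0,\qquad \kappa_1=(1-\gamma/\tau_{\rm f})/2.$$
*If $J\ge1$ and $2^J\kappa_0>\kappa_1$, then $\|\sqrt{k_{\rm f}}(\hat\alpha_J-\hat\alpha_{\rm ML})\|_M\to0$ for every $M$. Hence $\hat\alpha_J$ has the same normal limit and limiting moments as $\hat\alpha_{\rm ML}$.*

## 4. Examples

**Example 1.** Let $d=1$ and $\log A(x,\alpha)=\sum_{i=1}^m\alpha_ig_i(x)$, where the $g_i$ are linearly independent, analytic, and bounded with bounded derivatives. Their Wronskian vanishes only at isolated points. At any other $x_0$, every $\alpha^\star$ has $\ell=\ell_0=m-1$. Under [A4], a consistent initial estimator therefore exists if and only if
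$$t/h^{1/(2m)}\to\infty .$$
In the setting of Theorem 4 with $\tau=2$, multiply the error of the estimated Taylor coefficient $\partial_x^jA(x_0,\check\alpha)/j!$ by $h^{-1/4}t^{(j+1)/2}$, for $0\le j<m$. The resulting vector converges to
$$\tfrac32\big(A_0^2+4A_0\Lambda+12\Lambda^2\big)^{1/2}\,\mathsf H^{-1/2}\zeta,\qquad \mathsf H=\Big(\int_0^1B_s^{\,i+j}ds\Big)_{0\le i,j<m}.$$
The functions $g_i$ enter this limit only through $A_0$.

**Example 2.** Let $d=m=1$, $A(x,\alpha)=2+\sin(\alpha x)$ and $\Theta=(1,2)$, so that $\bar\ell=0$. If $0<x_0<\pi/4$, then $\ell=0$.

Now let $x_0>4\pi$ and $\cos(\alpha^\star x_0)\ne0$. One of $\alpha^\star\pm2\pi/x_0$ lies in $\Theta$ and gives the same value of $A(x_0,\cdot)$, whereas the pair $(\sin\alpha x_0,\ \alpha\cos\alpha x_0)$ identifies $\alpha^\star$. Hence $\ell_0=0$ and $\ell=1$, so both cases of Theorem 2 occur on sets of positive measure.

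In the second case the transition is discontinuous. Under [A4], consistency is impossible for $t=O(h^{1/4})$. For $t=h^{1/4-\epsilon}$ with small $\epsilon>0$, the error is already of order $h^{1/8+\epsilon/2}$.

**Example 3.** The model simulated by Kaino et al. (2020) has
$$A(x,\alpha)=\operatorname{diag}\big(\alpha_1(2+\cos x_3^2),\ \alpha_2(2+\cos x_1^2),\ \alpha_3(2+\cos x_2^2)\big),$$
so $L=0$. Its coefficients are only locally Lipschitz. Since $t\to0$, modifying them away from $x_0$ changes $P_\alpha$ by $o(1)$ in total variation, and Theorem 1 still applies. With their $\gamma=0.7$, $\tau=2$ and $q=1/2$, the Bayes type estimator is consistent for every $\eta\in(0.35,0.7)$. No estimator is consistent for $\eta\le0.35$.

## 5. Concluding remarks

The time needed to initialise the volatility estimator is determined by the Taylor expansion of $A$ at the starting point, and ergodicity plays no part in it. The drift behaves differently. By Girsanov's theorem, two values of $\beta$ have bounded divergence on a bounded interval, so the requirement $t\to\infty$ cannot be removed for $\beta$.

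Our lower bounds concern the initial estimator. They do not exclude that Newton's method succeeds from an inconsistent initial value in a particular model. Theorem 4 gives optimal rates, but we do not claim that its conditional variance is minimal.

## 6. Proof

We write $\mathcal O(\delta)$ for random quantities whose $L^M$-norms are at most $C_M\delta$ for every $M$, uniformly in $n$ and in the time index. Put $a_0=a(x_0,\alpha^\star)$ and
$$B_s=t^{-1/2}a_0w_{ts},\qquad Z_j=t^{-1/2}(\bar Y_{j-1}-x_0),\qquad \mathcal H_j=\sigma(w_s,\ s\le j\Delta;\ \varepsilon_{ih},\ i<jp).$$
Let $\xi_j$ be the matrix inside the norm in the $j$-th term of $\mathbb W(\alpha^\star)$. For a function $G$ with symmetric matrix values, define
$$S_n(G)=k^{-1/2}\sum_{j=1}^{k-2}\xi_j[G(Z_j)],\qquad \|G\|_{(n)}^2=k^{-1}\sum_{j=1}^{k-2}\|G(Z_j)\|^2 .$$
With $G_\alpha(z)=f_\alpha(x_0+\sqrt t\,z)$, expanding the square gives
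$$\mathbb W(\alpha)-\mathbb W(\alpha^\star)=\tfrac23\sqrt k\,S_n(G_\alpha)-\tfrac29k\|G_\alpha\|_{(n)}^2.\tag{3}$$

### 6.1. Some lemmas on local means and Brownian polynomials

We have $X_{ts}-x_0-a_0w_{ts}=\mathcal O(t)$ for $s\le1$. Also $\bar Y_{j-1}-X_{j\Delta}=\mathcal O(\sqrt\Delta)$, because $1/p\le\Delta$. Hence
$$Z_j-B_s=\mathcal O(\sqrt t+k^{-1/2}),\qquad j/k\le s\le(j+1)/k.\tag{4}$$

**Lemma 3.** *If $G$ is deterministic and $\|G(z)\|\le C(1+|z|)^C$, then $S_n(G)=\mathcal O(1)$, uniformly over such $G$. For fixed polynomials $E_1,\dots,E_m$, let $\Gamma_n$ be their Gram matrix for $\|\cdot\|_{(n)}$, and define $\Gamma,\Sigma$ by the formulas of Section 3.3. Then $((S_n(E_i))_i,\Gamma_n)\to(\Sigma^{1/2}\zeta,\Gamma)$ in law.*

*Proof.* Let $\bar\varepsilon_j$ be the local means of the noise, and let $\phi_j=p^{-1}\sum_{i=0}^{p-1}\mathbf 1_{(j\Delta+ih,\,(j+1)\Delta+ih]}$. Then
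$$\bar Y_{j+1}-\bar Y_j=\int\phi_j\,dX+\Lambda^{1/2}(\bar\varepsilon_{j+1}-\bar\varepsilon_j),$$
$$\int\phi_j^2=\Delta\Big(\frac23+\frac1{3p^2}\Big),\qquad\int\phi_j\phi_{j+1}=\frac\Delta6\Big(1-\frac1{p^2}\Big).$$
By [A1] and Burkholder's inequality, $\Delta^{-1/2}(\bar Y_{j+1}-\bar Y_j)=U_j+\mathcal O(\sqrt\Delta)$, where
$$U_j=\Delta^{-1/2}\Big(a(X_{j\Delta},\alpha^\star)\int\phi_j\,dw+\Lambda^{1/2}(\bar\varepsilon_{j+1}-\bar\varepsilon_j)\Big)=\mathcal O(1),$$
$$\mathbf E[U_j^{\otimes2}|\mathcal H_j]=\Big(\frac23+\frac1{3p^2}\Big)A(X_{j\Delta},\alpha^\star)+\frac{2\Lambda}{p\Delta}.$$
Moreover $\hat\Lambda-\Lambda=\mathcal O(\sqrt h+\underline n^{-1/2})=\mathcal O(\sqrt\Delta)$. Therefore
$$\xi_j=\mu_j+\mathcal O(\sqrt\Delta),\qquad \mu_j=U_j^{\otimes2}-\mathbf E[U_j^{\otimes2}|\mathcal H_j].$$
The remainders contribute $\mathcal O(\sqrt{k\Delta})=\mathcal O(\sqrt t)$ to $S_n(G)$. Since $Z_j$ is $\mathcal H_j$-measurable and $\mu_j$ is $\mathcal H_{j+2}$-measurable, the sums of $\mu_j[G(Z_j)]$ over even and over odd $j$ are martingales. Burkholder's inequality gives the first assertion.

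Define $U_j^0,\mu_j^0$ by replacing $a(X_{j\Delta},\alpha^\star)$ with $a_0$, so that $\mu_j-\mu^0_j=\mathcal O(\sqrt t)$. The sequence $(\sqrt k(B_{(j+1)/k}-B_{j/k}),\mu_j^0)$ is stationary and 1-dependent, with bounded moments. Its two components are uncorrelated at all lags, because odd Gaussian moments vanish and the noise is centred and independent of $w$.

The pair $(U_j^0,U_{j+1}^0)$ converges, with all moments, to a centred Gaussian pair with variance and cross-covariance
$$C_0=\tfrac23A_0+2\Lambda\mathbf 1_{\{\tau=2\}},\qquad C_1=\tfrac16A_0-\Lambda\mathbf 1_{\{\tau=2\}}.$$
The long-run variance of $\mu_j^0[E]$ thus tends to $2\operatorname{tr}(EC_0EC_0)+4\operatorname{tr}(EC_1EC_1)=\mathcal C(E,E)$. By the central limit theorem for 1-dependent arrays, $(B_s,\ k^{-1/2}\sum_{j\le ks}\mu_j^0)$ converges in finite-dimensional law to $(B,\mathcal M)$, where $\mathcal M$ is an independent matrix Brownian motion with covariance form $\mathcal C$.

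Fix $N$ and replace $\mu_j[E_i(Z_j)]$ by $\mu_j^0[E_i(B_{\lfloor Nj/k\rfloor/N})]$. By (4) and the same martingale bound, this changes $S_n(E_i)$ by $\mathcal O(\sqrt t+k^{-1/2}+N^{-1/2})$. The same bound holds for the difference between $\Gamma_n$ and the $N$-point Riemann sum of $\Gamma$. Letting $n\to\infty$ and then $N\to\infty$ gives the joint limit $\big((\int_0^1E_i(B_s)[d\mathcal M_s])_i,\Gamma\big)$. Given $B$, its first component is $N(0,\Sigma)$. ∎

**Lemma 4.** *Let $\chi=\inf\int_0^1\|Q(B_s)\|^2ds$, the infimum being over polynomials of degree at most $L$ with $|Q|=1$. Then $\chi^{-1}$ has moments of all orders.*

*Proof.* It suffices to treat scalar polynomials. Fix $Q$ with $|Q|=1$, an integer $N$, and $\delta\in(0,1)$. For a non-degenerate Gaussian vector $\mathcal N$, the inequality of Carbery and Wright (2001) gives
$$P\big(|Q(\mathcal N)|\le\delta\|Q(\mathcal N)\|_2\big)\le C\delta^{1/(L+1)}.$$
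The density of $(B_{1/N},\dots,B_1)$ is at most $C_N\prod_ie^{-c_N|z_i|^2}$. By equivalence of norms on polynomials,
$$P\Big(\max_{1\le i\le N}|Q(B_{i/N})|\le\delta\Big)\le C_N\delta^{N/(L+1)}.$$

Let $H$ be the supremum over $|Q|=1$ of the $1/4$-Hölder constant of $Q(B)$ on $[0,1]$. It has all moments. If $H\le1/\delta$ and $|Q(B)|>\delta$ somewhere, then $|Q(B)|\ge\delta/2$ on an interval of length $\delta^8/16$, so that $\int Q(B)^2\ge\delta^{10}/64$. As $N$ is arbitrary,
$$\sup_{|Q|=1}P\Big(\int_0^1 Q(B_s)^2ds<\epsilon\Big)\le C_M\epsilon^M\quad\text{for every }M.$$

Finally, $Q\mapsto\int Q(B)^2$ is Lipschitz on the unit sphere, with a constant having all moments. A union bound over an $\epsilon^2$-net, whose size is polynomial in $1/\epsilon$, gives $P(\chi<\epsilon)\le C_M\epsilon^M$ for every $M$. ∎

### 6.2. The information inequality and the quadratic bounds

*Proof of Lemma 1.* Put $\sigma=A(\cdot,\alpha)^{1/2}$ and $\sigma'=A(\cdot,\alpha')^{1/2}$. These are Lipschitz, by the inequality $\|(SS^T)^{1/2}-(S'S'^T)^{1/2}\|\le\sqrt2\|S-S'\|$ of Araki and Yamagami (1981). Taking the inner product of the identity $\sigma(\sigma-\sigma')+(\sigma-\sigma')\sigma'=\sigma^2-\sigma'^2$ with $\sigma-\sigma'$ gives $\|\sigma-\sigma'\|\le C\|\sigma^2-\sigma'^2\|$.

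Let $\delta^2$ be the supremum in the statement and let $\lambda=h^{-1/2}$. With a $d$-dimensional Wiener process $W$ and $X_0=X_0'=x_0$, solve
$$dX=b(X,\beta)ds+\sigma(X)dW,\qquad dX'=b(X',\beta)ds+\sigma'(X')dW+\lambda(X-X')ds .$$
For $D=X-X'$, Itô's formula gives
$$\frac d{ds}\mathbf E|D_s|^2\le(C-2\lambda)\mathbf E|D_s|^2+C\delta^2.$$
Thus $\mathbf E|D_s|^2\le C\delta^2/\lambda$ on $[0,t]$ when $h$ is small.

The process $X'$ solves the equation with parameter $\alpha'$ driven by $W'=W+\int\psi\,ds$, where $\psi=\lambda\sigma'(X')^{-1}D$. The divergence of the law of $W'$ from Wiener measure is at most $\frac12\mathbf E\int_0^t|\psi|^2ds$ (Butkovsky et al., 2020, Theorem A.2). The solution of a Lipschitz equation is a measurable function of its driving semimartingale, and this function does not depend on the law of the driver (Karandikar, 1995). Hence the divergence of the law of $X'$ from that of the diffusion with parameter $\alpha'$ is at most $C\lambda t\delta^2$.

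The data with law $P_\alpha$ can be written as
$$Y_{ih}=X'_{ih}+\Lambda^{1/2}(\varepsilon_{ih}+\Lambda^{-1/2}D_{ih}).$$
Given $X'$, their law is a mixture of shifts of the noise. By convexity and [A4], its expected divergence from the unshifted law is at most
$$C\sum_{i=1}^{\underline n}\mathbf E|D_{ih}|^2\le \frac{Ct\delta^2}{h\lambda}.$$
Apply the chain rule to $(X',Y)$ and then discard $X'$. This yields
$$\mathrm{KL}(P_\alpha\|P_{\alpha'})\le Ct\delta^2\Big(\lambda+\frac1{h\lambda}\Big)\le Cth^{-1/2}\delta^2.\qquad∎$$

*Proof of Lemma 2.* By the definitions of $\ell_0$ and $\ell$ and by compactness, there is $\epsilon_0>0$ such that, for every $\epsilon>0$,
$$\rho(\alpha)\ge c\,t^{\ell_0/2}|\alpha-\alpha^\star|\ \text{ if }|\alpha-\alpha^\star|\le\epsilon_0,\qquad \rho(\alpha)\ge c_\epsilon t^{\ell/2}\ \text{ if }|\alpha-\alpha^\star|\ge\epsilon.\tag{5}$$
In particular, on $\bar\Theta$,
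$$c\,t^{L/2}|\alpha-\alpha^\star|\le\rho(\alpha)\le C|\alpha-\alpha^\star|.\tag{6}$$
Taylor's formula gives
$$G_\alpha=Q_\alpha+t^{(L+1)/2}R_\alpha,\qquad R_{\alpha^\star}=0,\qquad \|\partial_\alpha^iR_\alpha(z)\|\le C(1+|z|)^C\quad(i=1,2).\tag{7}$$
Lemma 3 and Sobolev's inequality on $\Theta$ show that $\sup_\alpha|S_n(\partial_\alpha R_\alpha)|=\mathcal O(1)$. Combine this with (6), and apply Lemma 3 to a basis of the polynomials of degree at most $L$. We obtain $K'=\mathcal O(1)$ such that, for all $\alpha$,
$$\begin{aligned}|S_n(Q_\alpha)|+\|Q_\alpha\|_{(n)}&\le K'\rho(\alpha),\\ |S_n(G_\alpha-Q_\alpha)|+\|G_\alpha-Q_\alpha\|_{(n)}&\le K'\sqrt t\,\rho(\alpha).\end{aligned}\tag{8}$$
By (4),
$$\omega_n:=\sup_{|Q|=1,\ \deg Q\le L}\Big|\,\|Q\|_{(n)}^2-\int_0^1\|Q(B_s)\|^2ds\Big|=\mathcal O(\sqrt t+k^{-1/2}).$$
Let $\Omega_n=\{\omega_n\le\chi/2,\ K'\sqrt t\le\sqrt\chi/4\}$. The law of $\chi$ does not depend on $n$, so Lemma 4 and the inequalities of Hölder and Markov give the bound on $P(\Omega_n^c)$.

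On $\Omega_n$ we have $\sqrt\chi\,\rho(\alpha)/4\le\|G_\alpha\|_{(n)}\le2K'\rho(\alpha)$ and $|S_n(G_\alpha)|\le2K'\rho(\alpha)$. Insert these bounds in (3), multiply by $k^{2q-1}$ and use $2q-1/2\le q$. This proves (1) with $K=C(1+K'^2+\chi^{-1})$. ∎

We record a consequence of (1) for the posterior, whose density is proportional to $e^{\mathbb H}\pi$. On $\Omega_n$, (6) gives $\mathbb H(\alpha)-\mathbb H(\alpha^\star)\ge-C$ for $|\alpha-\alpha^\star|\le(Kk^q)^{-1}$. Since $\Theta$ is convex,
$$\int_\Theta e^{\mathbb H(\alpha)-\mathbb H(\alpha^\star)}\pi(\alpha)\,d\alpha\ge c(Kk^q)^{-m}.$$
For $u\ge2K^2$, the upper bound in (1) is at most $-u^2/(2K)$. Hence, for a sufficiently large constant $C_*$, on $\Omega_n$,
$$\text{the posterior mass of }\{k^q\rho(\alpha)\ge C_*K^2\sqrt{\log k}\}\text{ is at most }C/k.\tag{9}$$

### 6.3. Proofs of the theorems

*Proof of Theorem 1.* On $\Omega_n$, (1) with $q=1/2$ gives
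$$\sqrt k\,\rho(\check\alpha)\le K^2.\tag{10}$$
By (5), $\check\alpha$ is consistent if $kt^\ell\to\infty$. For $\tau=2$ we have $kt^\ell\sim t^{\ell+1}h^{-1/2}$. The assertion on $\tilde\alpha$ follows from (5) and (9).

For part 2, suppose that $F_{j-1}(x_0,\alpha)=F_{j-1}(x_0,\alpha')$, a void condition if $j=0$. Then $\|A(x,\alpha)-A(x,\alpha')\|\le C|x-x_0|^j(1+|x|)^C$, and Lemma 1 gives
$$\mathrm{KL}(P_\alpha\|P_{\alpha'})\le Ct^{j+1}h^{-1/2}.\tag{11}$$
By minimality of $\ell$, this applies with $\alpha=\alpha^\star$, $j=\ell$ and some $\alpha'\ne\alpha^\star$. An estimator consistent at both points would give events with probabilities tending to $1$ under $P_{\alpha^\star}$ and to $0$ under $P_{\alpha'}$. The divergence would then tend to infinity, contradicting (11). ∎

*Proof of Theorem 2.* Let $\bar r_j$ be the maximal rank of $\partial_\alpha F_j$ on $\mathbf R^d\times O$. By analyticity it is attained on an open set of full measure. Identifiability gives $\bar r_0\ge1$.

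*The ranks increase strictly until they reach $m$.* Suppose $\bar r_j=\bar r_{j+1}<m$. On a small product of balls both ranks are maximal, so $\partial_\alpha F_j$ and $\partial_\alpha F_{j+1}$ have the same kernel. After shrinking the balls and permuting coordinates, this kernel is smoothly parametrised by the last $m-\bar r_j$ coordinates. Let $v(x,\alpha)$ be the kernel vector for which these equal $(0,\dots,0,1)$.

Differentiate $(\partial_\alpha F_j)v=0$ in $x_i$. The entries of $\partial_{x_i}F_j$ are entries of $F_{j+1}$, so $(\partial_\alpha F_j)\partial_{x_i}v=0$. The last coordinates of $\partial_{x_i}v$ vanish, and therefore $\partial_{x_i}v=0$.

Thus $v=v(\alpha)$ is a non-vanishing vector field, and $A(x,\cdot)$ is constant along its integral curves for all $x$ in a ball. By analyticity this holds for all $x$, contradicting [A5]. Hence $\bar\ell:=\min\{j:\bar r_j=m\}\le m-1$. The binomial inequality follows by counting the distinct entries of $F_{\bar\ell}$.

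*Part 1.* Consider
$$\mathcal Z=\{(x,\alpha,\alpha')\in\mathbf R^d\times O^2:\ \alpha\ne\alpha',\ F_{\bar\ell+1}(x,\alpha)=F_{\bar\ell+1}(x,\alpha')\}.$$
This set is semianalytic, so it is a countable union of analytic submanifolds (Bierstone and Milman, 1988). Suppose that its projection onto $(x,\alpha)$ has positive measure. By Sard's theorem, on one of these submanifolds the projection is a submersion at a point where $\partial_\alpha F_{\bar\ell}(x,\alpha)$ has rank $m$. A local section then gives a smooth map $\Psi(x,\alpha)\ne\alpha$ on a product of balls, with
$$F_{\bar\ell+1}(x,\Psi(x,\alpha))=F_{\bar\ell+1}(x,\alpha).$$
Differentiating $F_{\bar\ell}(x,\Psi)=F_{\bar\ell}(x,\alpha)$ in $\alpha$ shows that $(\partial_\alpha F_{\bar\ell})(x,\Psi)$ has rank $m$. Differentiating it in $x$ gives
$$(\partial_\alpha F_{\bar\ell})(x,\Psi)\,\partial_x\Psi=(\partial_xF_{\bar\ell})(x,\alpha)-(\partial_xF_{\bar\ell})(x,\Psi)=0 .$$
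So $\Psi$ does not depend on $x$. Then $A(\cdot,\Psi(\alpha))=A(\cdot,\alpha)$ on a ball, again contradicting [A5].

Consequently $\ell\le\bar\ell+1$ almost everywhere. Almost everywhere the ranks are also maximal, hence locally constant. Such pairs are regular, with $\ell\ge\ell_0=\bar\ell$.

*Part 2.* By Fubini's theorem, for almost every $\alpha^\star$ we have $L\le\bar\ell+1$ at almost every $x_0$. Apply Theorem 1 conditionally on $x_0$ and use dominated convergence.

*Part 3.* Suppose that an estimator $\bar\alpha$ is consistent on a set $\mathcal S$ of positive measure. Then
$$\int_{\mathcal S}\int\mathbf E_{x,\alpha}\big[|\bar\alpha-\alpha|\wedge1\big]\,g(x,\alpha)\,\nu_0(dx)\,d\alpha\to0.$$
Pass to a subsequence along which $t^{\bar\ell+1}h^{-1/2}$ is bounded and the expectation tends to zero almost everywhere. By Fubini's theorem there is one starting point $x$ for which $\bar\alpha$ is consistent, along this subsequence, on a set $\mathcal S'$ of positive measure.

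If $\bar\ell\ge1$, the analytic map $F_{\bar\ell-1}(x,\cdot)$ has constant rank less than $m$ on an open set of full measure. The rank theorem and Fubini's theorem give two distinct points of $\mathcal S'$ in one fibre. If $\bar\ell=0$, take any two points of $\mathcal S'$. In either case (11) with $j=\bar\ell$ contradicts consistency at both points. ∎

*Proof of Theorem 3.* Call an event *negligible* if its probability is $O(n^{-M})$ for every $M$. Under [A6], $\Omega_n^c$ is negligible.

If $u\ge r>2K^2$, then $Ku-u^2/K<-r$. The probability in the PLDI is therefore at most $P(2K^2\ge r)+P(\Omega_n^c)$. The index set of the supremum is empty for $r>Ck^q$, so the PLDI follows.

Fix $\epsilon\in(0,\epsilon_0]$. By (5) and [A6], outside a negligible event the complement of the set in (9) lies in the ball of radius $\epsilon$ about $\alpha^\star$. Then (5) and (9) give
$$|\tilde\alpha-\alpha^\star|\le CK^2\sqrt{\log k}\;k^{-q}t^{-\ell_0/2}+C/k.$$
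As $\Theta$ is bounded, this proves the moment bound.

Now let the pair be regular. Restrict the chart $y$ to a small cube about $0$ and put $v_i=k^qt^{o_i/2}y_i$. By constancy of the ranks, $F_j(x_0,\alpha(y))$ depends only on those $y_i$ with $o_i\le j$. A coefficient of degree $j$ of $k^qQ_\alpha$ is therefore of the form
$$k^qt^{j/2}\Phi(y)=\sum_{i:\,o_i\le j}t^{(j-o_i)/2}\,v_i\int_0^1\partial_i\Phi(sy)\,ds,\tag{12}$$
with $\Phi$ smooth and $\Phi(0)=0$. Each $v_i$ is itself a fixed multiple of such a coefficient. Thus, in the cube,
$$c|v|\le k^q\rho(\alpha)\le C|v|,\qquad k^qt^{\ell_0/2}|\alpha-\alpha^\star|\le C|v|.\tag{13}$$

The prior and the Jacobian of the chart are bounded above and below. By (1), on $\Omega_n$ the integral of $e^{\mathbb H-\mathbb H(\alpha^\star)}$ with respect to $v$ is at least $cK^{-m}$, and the integrand is at most $e^{-c|v|^2/K}$ for $|v|\ge CK^2$. The posterior integral of $|v|$ over the cube is hence at most $CK^C$.

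Outside a negligible event, the complement of the cube has posterior mass at most $C/k$. On that event
$$k^qt^{\ell_0/2}|\tilde\alpha-\alpha^\star|\le CK^C,$$
which removes the logarithm. ∎

*Proof of Theorem 4.* Keep the coordinates $v$, with $q=1/2$. Since $kt^{\ell_0}\to\infty$, bounded $v$ implies $y\to0$. By (12), uniformly for bounded $v$,
$$\sqrt k\,Q_\alpha\to\sum_iv_iE_i,\qquad \sqrt{kt^{\ell_0}}\,(\alpha-\alpha^\star)\to\sum_{i:\,o_i=\ell_0}v_i\,\partial_{y_i}\alpha(0).\tag{14}$$
By (13), $|\sum_i v_iE_i|\ge c|v|$. Lemma 4 then gives $\Gamma>0$. Since $\mathcal C(E,E)\ge c\|E\|^2$, also $\Sigma>0$.

By (3), (8), (14) and Lemma 3, the field $\mathbb W(\alpha)-\mathbb W(\alpha^\star)$ converges in law, locally uniformly in $v$, to
$$\tfrac23\,v^T\Sigma^{1/2}\zeta-\tfrac29\,v^T\Gamma v .$$
The vector $V$ is the unique maximiser of this field, and it is also the mean of the density proportional to its exponential.

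The estimator $\check\alpha$ is consistent, and $v(\check\alpha)$ is tight by (10), so the argmax theorem gives $v(\check\alpha)\to V$. For the posterior, (1) and (13) dominate the exponential of the field by $\exp(CK|v|-c|v|^2/K)$, with $K$ tight. The prior times the Jacobian converges locally uniformly to a positive constant, and the mass outside the cube is $O_P(1/k)$. The ratio of integrals defining $\tilde\alpha$ therefore converges after rescaling, and (14) identifies the limit. The bound (10) and Theorem 3 give uniform integrability of all powers.

For optimality let $\tau=2$. By (6) and (7), $\|G_\alpha(z)\|\le C\rho(\alpha)(1+|z|)^C$. Lemma 1 then gives
$$\mathrm{KL}(P_{\alpha^\star}\|P_\alpha)\le Ck\rho(\alpha)^2.$$
Choose $\alpha_n$ in the cube so that $v(\alpha_n)$ is the $i$-th unit vector. By (13) the divergence is bounded, while $y_i(\alpha_n)=(kt^{o_i})^{-1/2}$. An estimator of $y_i$ with error of smaller order would yield a consistent test between $\alpha^\star$ and $\alpha_n$, which is impossible. Taking $i=m$ gives the assertion for $\alpha$. ∎

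*Proof of Theorem 5.* Put $\kappa=\min(\kappa_0,\kappa_1)$ and choose $\epsilon>0$ with $2^J(\kappa-4\epsilon)>\kappa_1$. Since $\tilde A_j\ge cI_d$, direct differentiation gives $k_{\rm f}^{-1}\sup_\alpha|\partial_\alpha^3\mathbb H_{\rm f}|=\mathcal O(1)$. By this bound, Theorem 3 and (2), outside a negligible event,
$$\sup_\alpha|\partial_\alpha^3\mathbb H_{\rm f}|\le k_{\rm f}\,n^\epsilon,\qquad |\tilde\alpha-\alpha^\star|\vee|\hat\alpha_{\rm ML}-\alpha^\star|\le n^{\epsilon-\kappa},$$
$$\mathbb H_{\rm f}(\alpha^\star+u/\sqrt{k_{\rm f}})-\mathbb H_{\rm f}(\alpha^\star)<-n^\epsilon\qquad\text{whenever }|u|=n^\epsilon.$$
Add the last inequality for $u$ and $-u$, so that the linear terms cancel. Taylor's formula gives
$$-k_{\rm f}^{-1}\partial^2_\alpha\mathbb H_{\rm f}(\alpha^\star)\ge(2n^{-\epsilon}-Cn^{2\epsilon-\kappa_1})I_m .$$
As $4\epsilon<\kappa$, we have $-k_{\rm f}^{-1}\partial_\alpha^2\mathbb H_{\rm f}\ge n^{-\epsilon}I_m$ on the ball of radius $2n^{\epsilon-\kappa}$ about $\hat\alpha_{\rm ML}$. This ball lies in $\Theta$ and contains $\tilde\alpha$, and the gradient vanishes at its centre.

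For iterates in the ball, the errors $e_i=|\hat\alpha_i-\hat\alpha_{\rm ML}|$ satisfy $e_{i+1}\le n^{3\epsilon}e_i^2$. Since $n^{3\epsilon}e_0\le2n^{4\epsilon-\kappa}<1$, all iterates stay in the ball, and
$$e_J\le(2n^{4\epsilon-\kappa})^{2^J}=o(k_{\rm f}^{-1/2}).$$
On the negligible event $e_J\le\operatorname{diam}\Theta$, which completes the proof. ∎
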